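\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\strnim}{\textsc{StrNim}}
\newcommand{\nim}{\textsc{Nim}}
\newcommand{\ppos}{\mathcal{P}\mathit{pos}}
\newcommand{\npos}{\mathcal{N}\mathit{pos}}
\newcommand{\ta}{\mathtt{a}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{\textbf{StrNim over an unbounded alphabet is PSPACE-complete}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\strnim{} is a generalization of \nim{} in which two players take turns deleting a block of equal characters from a string.
We prove that deciding the winner is PSPACE-complete when the alphabet is part of the input.
This holds even if every run has length at most two and every character occurs at most eight times.
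Without these two restrictions, the mis\`ere version is PSPACE-complete as well.
In contrast, we give a closed formula for the Sprague--Grundy value when every character occurs at most twice.
\end{abstract}

\section{Introduction}

Bouton~\cite{bouton} showed that the winner of \nim{} can be read off from the binary digital sum of the heap sizes.
The first question about any variant of \nim{} is whether a comparable rule exists.

Mizuno, Yoshinaka and Shinohara~\cite{mys} raised this question for their game \strnim{}.
A position is a string, and a move deletes a non-empty block of equal characters.
The runs of the string behave like heaps, except that two runs of the same character merge once everything between them is gone.
As steps toward a Bouton-type characterization, they found several families of $\mathcal{P}$-positions and proved a periodicity theorem for the strings $\mathtt{a}^i\mathtt{b}^j\mathtt{a}^k$.
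They also showed that the $\mathcal{P}$-positions over three characters do not form a context-free language.

Abuku et al.~\cite{afks} independently described the $\mathcal{P}$-positions of the form $\mathtt{a}^i\mathtt{b}^j\mathtt{a}^k$ in terms of mis\`ere \nim{}.
Duch\^ene et al.~\cite{dmpr} studied regularity and context-freeness for the closely related taking-and-merging games, where only finitely many block lengths are allowed.
Some variants of \nim{} on graphs are PSPACE-hard~\cite{bg}, but there the graph restricts which heap may be played next.
In \strnim{} every run can be played at every turn.
To our knowledge, no computational hardness result was known for it.

We show that \strnim{} is PSPACE-complete when the alphabet is part of the input.
Hence, in this setting, the $\mathcal{P}$-positions have no polynomial-time characterization unless $\mathrm{P}=\mathrm{PSPACE}$.
They do not even have short, efficiently checkable certificates unless $\mathrm{NP}=\mathrm{PSPACE}$.
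Our hard positions have runs of length at most two, so the difficulty comes from merging and not from large heaps.
The proof starts from an exact solution for strings in which each character occurs at most twice.
The complexity over a fixed alphabet remains open.

\section{Preliminary}

We write $|s|$ for the length of a string $s$ and $\varepsilon$ for the empty string.
A \emph{run} is a maximal block of equal characters.

A \emph{cancellation} deletes two adjacent equal characters.
It is a standard fact that all maximal sequences of cancellations from $s$ end in the same string $\mathrm{red}(s)$; see, e.g., the proof of~\cite[Theorem~8]{dmpr}.
Their common length is
\[
 r(s)=\bigl(|s|-|\mathrm{red}(s)|\bigr)/2 .
\]
For example, $\mathrm{red}(\mathtt{abbac})=\mathtt{c}$ and $r(\mathtt{abbac})=2$.

We use the theorem of Stockmeyer and Meyer~\cite{sm}: it is PSPACE-complete to decide the truth of a prenex quantified Boolean formula in conjunctive normal form with at most three literals per clause.

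\section{The Rule of StrNim}

\begin{definition}[\cite{mys}]
A \emph{move} of \strnim{} replaces a string $xc^ky$, where $c$ is a character and $k\ge1$, by $xy$.
The players alternate, and the one who faces $\varepsilon$ loses.
In \emph{mis\`ere play}, that player wins.
\end{definition}

The strings reachable from $s$ in one move are its \emph{options}.
Under the normal rule, $\npos$ denotes the set of strings won by the player to move, and $\ppos$ its complement.
The \emph{Sprague--Grundy value} $\mathcal{G}(s)$ is the least non-negative integer that is not the value of an option of $s$.
We have $s\in\ppos$ iff $\mathcal{G}(s)=0$.

\section{Results}

\begin{theorem}\label{main}
When the alphabet is part of the input, it is PSPACE-complete to decide whether a given string is in $\npos$.
This holds even if every run has length at most two and every character occurs at most eight times.
\end{theorem}

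A play from $s$ has at most $|s|$ moves, so the problem is in PSPACE.
For hardness, we first solve the strings with few occurrences of each character (Section~\ref{sec:few}).
We then define an auxiliary game on stacks (Section~\ref{sec:stack}), simulate it in \strnim{} (Section~\ref{sec:pal}), and encode quantified formulas in it (Section~\ref{sec:qbf}).

\subsection{Few occurrences of each character}\label{sec:few}

\begin{theorem}\label{few}
Suppose that every character occurs at most twice in $s$, except that one character may occur three times. Then
\[
 \mathcal{G}(s)=(|s|\bmod 2)+2\,(r(s)\bmod 2).
\]
\end{theorem}

\begin{proof}
The hypothesis passes to options.
Deleting one or three characters changes the parity of $|s|$, and deleting two decreases $r(s)$ by one.
So every move changes the right-hand side.
It remains to reach each smaller value, for which the following three facts suffice.

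(i) \emph{If $r(s)$ is odd, some move changes only the parity of $r$.}
Any cancellation does this.

(ii) \emph{If $|s|$ is odd, some move changes only the parity of the length.}
Fix a maximal sequence of cancellations, and delete the occurrence that survives as the first character of $\mathrm{red}(s)$.
The same sequence is still valid and maximal.

(iii) \emph{If $r(s)$ is odd, some move changes both parities.}
A maximal sequence of cancellations pairs up $2r(s)$ occurrences without crossings, and no survivor lies inside a pair.
Take an outermost pair, with character $c$, and delete one of its members.
The other cancellations remain valid and leave $\mathrm{red}(s)$ with one $c$ inserted.
So $r$ drops by exactly one, unless the inserted $c$ is next to a surviving $c$.

Suppose that this exception arises for every outermost pair.
Only one character can occur three times, so there is only one outermost pair.
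Up to reversal, $s=x\,ccuc\,y$ with $\mathrm{red}(u)=\varepsilon$ and $\mathrm{red}(s)=xcy$.
If $u\ne\varepsilon$, cancel $cc$ and $u$ instead.
An outermost pair of $u$ is now outermost in $s$, and its character occurs only twice, so the previous argument applies.
If $u=\varepsilon$, deleting $c$ and deleting $ccc$ give values of $r$ that differ by one, so one of these two moves works.
\end{proof}

For example, $\mathcal{G}(\mathtt{abbac})=1$ and $\mathcal{G}(\mathtt{abbcca})=2$.
The formula can be evaluated in one pass with a stack.
It fails when a character occurs four times: $\mathtt{bbcbb}$ has odd length but lies in $\ppos$~\cite{mys,afks}.
Our reduction exploits this failure.

\subsection{A game on stacks}\label{sec:stack}

A \emph{stack} is a sequence $c_1,\dots,c_h$ of distinct characters, listed from the bottom.
If $h\ge1$, it \emph{shows} its top $c_h$, and \emph{popping} it removes $c_h$.
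It is \emph{open} if $h$ is odd and \emph{closed} otherwise.
Thus a pop either \emph{opens} or \emph{closes} a stack.
An entry $c_i$ is a \emph{signal} if $i$ is odd and a \emph{lock} if $i$ is even.

A \emph{board} is a row of stacks in which each character is a signal at most once.
An open stack and a closed stack \emph{clash} if they show the same character and no open stack lies between them.

\begin{definition}
In the \emph{stack game}, each move pops one stack of a board.
\emph{Trapper} (she) moves when the number of open stacks is odd, and \emph{Sweeper} (he) moves when it is even.
Trapper wins if there is a clash at the beginning of one of her turns.
Sweeper wins if all stacks become empty before that happens.
\end{definition}

We represent a stack by the palindrome $c_1\cdots c_hc_h\cdots c_1$.
For a board $B$ whose stacks have palindromes $p_1,\dots,p_n$, let
\[
 W(B)=\ta\,p_1\cdots p_n\,\ta ,
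\]
where $\ta$ is a new character.

For example, the stacks $(\mathtt{b})$ and $(\mathtt{c},\mathtt{b})$ clash.
Their string $\mathtt{a\,bb\,cbbc\,a}$ is won by deleting the last $\mathtt{c}$.
The stacks $(\mathtt{b})$ and $(\mathtt{c},\mathtt{d})$ do not clash, and $\mathtt{a\,bb\,cddc\,a}\in\ppos$ by Theorem~\ref{few}.

\subsection{Concatenations of palindromes}\label{sec:pal}

Take a board with no empty stack and $T\ge1$ entries in total, and call its characters \emph{core}.
Put $30T$ new characters under each stack, using each of them only once, and call these \emph{padding}.
The result is a \emph{padded board}.
Since $30T$ is even, signals remain signals and locks remain locks.

\begin{theorem}\label{sim}
For a padded board $B$, we have $W(B)\in\npos$ iff the player to move wins the stack game on $B$.
\end{theorem}

Fix $B$. All positions in this subsection are reachable from $W(B)$.
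We call what remains of a palindrome $p_i$ a \emph{pile}.
Each character of a pile is \emph{single} or \emph{double} in it.
The \emph{profile} of the pile lists these multiplicities, $1$ or $2$, from its highest remaining character (its \emph{top}) down to its lowest.
For a pile $w$, the number $r(w)$ is the number of leading $2$'s in its profile.

A pile $w$ is \emph{open} if $r(w)$ is odd and \emph{closed} otherwise.
The \emph{head} of an open pile consists of the two copies of its top.
The \emph{body} of a pile is the pile minus its head, or the whole pile if it is closed.
A body always has even $r$.

Deleting one occurrence is \emph{quiet} if it changes neither the set of open piles nor their heads.
In particular, deleting an $\ta$ is quiet.
A move inside a pile deletes either one occurrence or both copies of the top.
It is either quiet, or it opens or closes that pile.
We will use two kinds of replies.
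\begin{description}[topsep=4pt]
\item[Closing.] Deleting one copy or both copies of a head closes the pile. So we can close an open pile and choose the parity of the resulting length.
\item[Standard deletion.] Suppose that the body of a pile is non-empty.
If the profile of the body begins with $2$, delete one copy of the top of the body.
Otherwise the profile begins with a $1$ followed by exactly $m$ consecutive $2$'s.
Delete the top of the body if $m$ is even, and one copy of its second character if $m$ is odd.
In each case the body keeps an even $r$, so the deletion is quiet.
\end{description}

A \emph{match} is a pair of open piles with equal heads.
It is \emph{tight} if no open pile lies between them.
A position is \emph{balanced} if
\begin{enumerate}[label=(B\arabic*),noitemsep]
\item the number of open piles is even,
\item there is at most one match, and
\item the length is odd iff there is a tight match.
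\end{enumerate}
The next three lemmas give conditions under which a balanced position is in $\ppos$.

\begin{lemma}\label{add}
Suppose that no two piles of $s$ share a character, except that one character may be the double top of one pile and single in one other pile.
Suppose also that $s$ has at most one $\ta$ or that some pile has a single character.
Then $s\in\ppos$ iff $|s|$ and the number of open piles are both even.
\end{lemma}

\begin{proof}
Perform all cancellations inside the piles.
The remainders have disjoint alphabets, and if there are two $\ta$'s, a single character separates them.
Hence $r(s)$ is the sum of $r(w)$ over the piles $w$.
Apply Theorem~\ref{few}.
\end{proof}

\begin{lemma}\label{end}
Let $s$ be a balanced position with at most one $\ta$ and a match with heads $bb$.
Suppose that $b$ occurs nowhere else and that no other character is shared by two piles.
If the \emph{gap}, that is, the substring between the two heads $bb$, is non-empty, then $s\in\ppos$.
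\end{lemma}

\begin{proof}
We use induction on $|s|$, regarding a remaining $\ta$ as a closed pile.
Every move from $s$ is inside one pile.

Suppose that the opponent's move is not quiet, so that the number of open piles becomes odd.
If the move deletes some $b$, the result is in $\npos$ by Lemma~\ref{add}.
Otherwise one of the two matched piles is still open.
We close it so that the length is even, and win by Lemma~\ref{add}.

Now suppose that the move is quiet. Then (B1) and (B2) hold and (B3) fails.
If the gap has become empty, the match is tight, so the length is even.
We delete $bbbb$. This closes both piles, and we win by Lemma~\ref{add}.
Otherwise, by induction, it suffices to find a quiet deletion that leaves the gap non-empty.

If the gap is one character $c$, then the match is tight and the length is even.
So an odd number of characters lie outside $bbcbb$.
If a matched pile contains one of them, that pile is $y\,bb\,z$ up to reversal, with $y\neq\varepsilon$, $|z|\le1$ and $r=1$.
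Deleting the first character of $y$ is then quiet.
If not, some other pile outside $bbcbb$ has odd length, and we make a standard deletion in it.

If the gap has at least two characters, any standard deletion will do, and one exists.
Otherwise every non-empty pile would consist of a head alone.
Then the length would be even and the gap would contain an open pile, so (B3) would hold.
\end{proof}

In general many characters are shared between piles.
The padding gives the second player time to delete them before they can merge.

\begin{lemma}\label{bal}
Let $s$ be a balanced position in which every pile containing a core character has lost at most two occurrences of padding.
Then $s\in\ppos$, provided that one of the following holds:
\begin{enumerate}[label=(\alph*),noitemsep]
\item $s$ has at most one $\ta$;
\item the lowest character of some pile is single;
\item there is no match, and some pile has a single character.
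\end{enumerate}
\end{lemma}

\begin{proof}
Call the core occurrences outside heads \emph{debris}.
A position is \emph{clean} if it has no debris and does not contain both a match and two $\ta$'s.
A \emph{round} is a move of the opponent followed by our reply.
Until a round ends in a clean position, we reply as follows.
For now, assume that each move of the opponent deletes one $\ta$ or is inside one pile.
\begin{enumerate}[noitemsep]
\item If the move opens a pile, we close that pile. If it closes a pile, we close another open pile. In both cases we choose the parity of the length so that (B3) holds.
\item If the move is quiet and an $\ta$ remains, we delete an $\ta$.
\item If the move is quiet and no $\ta$ remains, there was debris at the start of the round. We make a standard deletion in the leftmost pile that had debris then.
\end{enumerate}

\emph{Invariants.}
No round creates a new open pile or head, so the position stays balanced.
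After a round of type 2 or 3, (a) holds.
A round of type 1 preserves (a).
It preserves (b), because deleting a lowest single character would be quiet.
If (c) holds and (a) does not, then the length is even, so the piles contain at least two single characters.
A round of type 1 deletes at most one of them, so it preserves (c).

\emph{Number of rounds.}
Ignore the rounds that open and close a pile having no core character.
They affect no other pile.
Let $\Phi$ be the number of core occurrences plus the number of open piles.
Then $\Phi\le3T$, and no round increases $\Phi$.
Every remaining round of type 1 decreases $\Phi$, since it closes two open piles or deletes a copy of a core top.
There are at most two rounds of type 2.

Call a round of type 3 \emph{idle} if it deletes no core occurrence.
In such a round the top of the chosen body is core, so we used the last case of the standard deletion.
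The profile of that body now begins with $1,1$, followed by exactly $m-1$ consecutive $2$'s, where $m$ is odd.
Suppose that the next round is of type 3 and that the opponent deletes no core occurrence in it.
Then we choose the same body, and its leading $1$ is followed by exactly $0$ or $m-1$ consecutive $2$'s.
So we delete its top, which is core.
Thus no two consecutive rounds are idle, and there are at most $2(3T+2)+1=6T+5$ rounds that we do not ignore.

\emph{The padding lasts.}
A pile that still contains a core character has lost at most two padding occurrences in each such round.
Its total loss is at most $12T+12<30T$.
It therefore has a double padding character, so it begins and ends with padding.
By induction on the rounds, no run crosses the boundary of a pile at the start of a round, and the body used in a round of type 3 is non-empty.
The two $\ta$'s are not adjacent, because a position that is not clean contains a core character.
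This justifies our assumption.

We always have a reply, so we reach a clean balanced position satisfying (a), (b) or (c).
If it has no match, it is in $\ppos$ by Lemma~\ref{add}.
If it has a match, then it has at most one $\ta$ and its gap contains padding, so it is in $\ppos$ by Lemma~\ref{end}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sim}]
Let $B'$ be obtained from $B$ by pops.
If all its stacks are empty, then $W(B')=\mathtt{aa}\in\npos$, and it is the turn of Sweeper, who has won.
Otherwise each move from $W(B')$ either corresponds to a pop or deletes one occurrence.
The theorem follows by induction on the size of $B'$ from this claim:
\begin{quote}
Some deletion of one occurrence from $W(B')$ leads to $\ppos$ iff it is Trapper's turn and $B'$ has a clash.
\end{quote}

Let $s$ result from such a deletion, so $|s|$ is odd.
The open stacks of $B'$ show distinct characters, because these are signals.
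Hence $s$ has at most one match, and any match involves a pile that the deletion has just opened.
The head of that pile is made of the character shown by the corresponding closed stack.

If $s$ has an odd number of open piles, delete one copy of a head, using the newly opened pile if there is one.
The result is in $\ppos$ by Lemma~\ref{bal}(c).
If the number is even and there is no tight match, delete an $\ta$.
The result is in $\ppos$ by Lemma~\ref{bal}(a).
So $s\in\ppos$ requires an even number of open piles and a tight match.
In that case $B'$ has an odd number of open stacks and a clash.

Conversely, suppose that $B'$ has an odd number of open stacks and a clash.
Delete one copy of the lowest character of the closed stack in the clash.
This opens its pile and creates a tight match.
The result is balanced, and it is in $\ppos$ by Lemma~\ref{bal}(b).
\end{proof}

\subsection{Quantified formulas}\label{sec:qbf}

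Let $F$ be a formula as in Section~2, with at least one clause.
Replace each $\forall x$ by $\forall u\,\exists x$, with $u$ new, and add the clauses $u\vee\neg x$ and $\neg u\vee x$.
So we may assume that each universal variable $u$ occurs exactly twice: positively in a clause $C_u^+$ and negatively in a different clause $C_u^-$.

We use each clause as a character, and we add a character $\omega$.
We also introduce characters called \emph{gates}:
\begin{itemize}[noitemsep]
\item for each existential variable, one gate for each pair of a positive and a negative occurrence of it;
\item for each universal variable $u$, a gate $g_u$;
\item for each clause $C$, a \emph{clause gate} $g_C$.
\end{itemize}
List the gates as $\gamma_1,\dots,\gamma_N$: first those of the variables, in the order of the quantifiers, and then the clause gates.

We write the core of a closed stack \emph{from top to bottom}, as a list of pairs (lock, signal).
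Each $\circ$ stands for a new character used nowhere else.
Such characters and the padding are \emph{blank}.
Each $*$ stands for a new signal, which we call \emph{guarded}.
The padded board $B_F$ has the following stacks, from left to right.
\begin{enumerate}
\item \emph{Left guards.} A stack $(c,\circ)$ for each guarded signal $c$.
\item \emph{Variable stacks}, grouped in the order of the quantifiers.
\begin{itemize}[noitemsep]
\item Each occurrence of an existential variable in a clause $C$ has the stack
\[(C,*)(\gamma_{i_1},*)\cdots(\gamma_{i_k},*),\]
where $i_1<\dots<i_k$ index the gates of the pairs containing that occurrence.
\item Each universal variable $u$ has the stack $L_u=(g_u,*)$, followed by the \emph{switch} $X_u=(C_u^+,\circ)(C_u^-,*)$.
\end{itemize}
\item \emph{Clause stacks.} A stack $K_C=(g_C,C)$ for each clause $C$.
\item The stack $M=(\circ,\gamma_1)\cdots(\circ,\gamma_N)(\omega,\circ)$.
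\item \emph{Right guards.} A second stack $(c,\circ)$ for each guarded signal $c$.
\item The open stack $\Omega$, whose only core character is the signal $\omega$.
\end{enumerate}
Each character is a signal at most once and lies in at most four stacks.
Only $\Omega$ is open, so Trapper moves first.
A gate is \emph{passed} when it is popped from $M$.
Trapper's aim is to force Sweeper to pass the last gate, after which $M$ clashes with $\Omega$.

\begin{lemma}\label{true}
If $F$ is true, then Trapper wins on $B_F$.
\end{lemma}

\begin{proof}
Trapper uses two kinds of exchanges.
Each starts and ends at her turn, with only $\Omega$ open and all guards untouched.
We assume that Sweeper avoids a clash whenever he can.

\emph{Advancing a stack.}
She opens a variable stack whose next signal is guarded.
It clashes with both of its guards.
Popping any other stack leaves one of these clashes, so Sweeper must close it.

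\emph{Passing a gate.}
Suppose that some stack shows the next gate of $M$, and let $Z$ be the nearest such stack.
Suppose also that every clause is shown by some variable stack.
She opens $M$, which clashes with $Z$.
Sweeper must close $M$, open $Z$, or open a stack between them.
If he exposes a guarded signal, it clashes with its left guard.
If he exposes the signal $C$ of $K_C$, it clashes with a variable stack.
His only other choice is to open an untouched switch between $Z$ and $M$.
Then she closes that switch, which restores the clash of $Z$ and $M$.
So, as long as every clause is still shown after each such change, he must eventually close $M$.

Regard $u$ as true while $X_u$ shows $C_u^+$, and as false once it shows $C_u^-$.
Trapper treats the variables in order.
For a universal variable $u$, she passes $g_u$, which is shown by $L_u$.
All later gates have their locks to the right of $X_u$, so the value of $u$ is now final.
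For an existential variable, she chooses a value by a fixed winning strategy for $F$.
For each of its gates in turn, she advances the stack of the \emph{false} occurrence in the pair until it shows that gate, and then passes the gate.
Finally she passes the clause gates.

It remains to check that every clause is shown whenever all variable stacks are closed.
Take the current values of all switches, and let her strategy for $F$ determine all existential variables.
This agrees with the choices she has made, and it satisfies every clause $C$.
The stack of a true literal of $C$ is either a switch showing $C$ or an untouched occurrence stack, which also shows $C$.

Hence Sweeper must pass $\gamma_N$, and then $M$ clashes with $\Omega$.
\end{proof}

For the converse we first show how Sweeper wins once $\Omega$ has been popped.
An open stack is \emph{live} if the character it shows still occurs in another stack.
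A board reachable from $B_F$ is \emph{safe} if
\begin{itemize}[noitemsep]
\item $\omega$ has been popped from $\Omega$;
\item at most one live stack shows a signal that is not guarded; and
\item if such a stack $S$ exists, it does not show a clause gate, and all other live stacks lie to its left.
\end{itemize}
Note that $S$ is $M$ or a clause stack.
All locks of the character it shows lie in variable stacks, and all signals of variable stacks are guarded or blank.

\begin{lemma}\label{safe}
Sweeper wins from a safe board with no clash, whoever is to move.
\end{lemma}

\begin{proof}
Opening a stack creates no clash except those involving that stack.
We first prove a claim.
\emph{Suppose that a non-empty board is safe, and that all its clashes, if any, involve one open stack and lie on one side of it.
Then some pop gives a safe board with no clash.}

Suppose that no live stack shows a guarded signal.
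Close $S$ if it exists, and otherwise close any open stack.
If no stack is open, consider the groups of guards, variable stacks, clause stacks, $M$ and $\Omega$, in this order.
Open a non-empty stack in the first group that has one.
It is not live, because the locks of each signal lie in earlier groups.
In all these cases no live stack remains.

Suppose instead that a live stack $A$ shows a guarded signal.
If $S$ exists and clashes, open the nearest stack $Z$ that clashes with it.
This separates $S$ from its other locks.
The new signal of $Z$ is guarded or blank, and $Z$ lies between the open stacks $A$ and $S$, so $Z$ does not clash.
Otherwise there is at most one clash, and it involves a guard.
Open that guard or, if there is no clash, a guard showing the same character as $A$.
This exposes a blank. The claim follows.

Now let Trapper pop a stack $Z$ of a safe board with no clash.
We show that Sweeper can return to such a board, unless the board has become empty.

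Suppose that she closes $Z$. The board stays safe.
A new clash must involve the nearest open stack $A$ to the left of $Z$, on its right side, or the nearest open stack $A'$ to the right of $Z$, on its left side.
If both clashed, both would be live, so $A\ne S$.
Then $A$ would show a guarded signal whose right guard lies beyond $A'$, a contradiction.
So the claim applies.

Suppose that she opens $Z$. If closing $Z$ leaves no clash, Sweeper does so.
Otherwise the next lock of $Z$ is the character shown by some live stack.
The locks of guarded signals are topmost entries of $B_F$, so this live stack is $S$.
Thus $Z$ is a variable stack to the left of $S$, and the board is still safe.
Only $Z$ can clash, and only with its left guard.
So the claim applies again.
\end{proof}

\begin{lemma}\label{false}
If $F$ is false, then Sweeper wins on $B_F$.
\end{lemma}

\begin{proof}
Until he can apply Lemma~\ref{safe}, Sweeper ensures the following at each of Trapper's turns.
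There is no clash, $\Omega$ is open, $\gamma_N$ has not been passed, and the board is of one of three types:
\begin{enumerate}[label=(\Roman*),noitemsep]
\item no other stack is open;
\item the other open stacks are $M$, showing $g_u$, and $X_u$, showing its first signal;
\item the other open stacks are $M$, showing $g_C$, and $K_C$, showing $C$, and no variable stack shows $C$.
\end{enumerate}
In type (III) the stack $M$ is not live.
So in each type, popping $\Omega$ gives a safe board with no clash.
In particular, Trapper loses if she pops $\Omega$.
Sweeper answers her other moves as follows.

\begin{itemize}
\item \emph{She opens an untouched switch.}
This exposes a blank. He pops $\Omega$ and wins by Lemma~\ref{safe}.

\item \emph{She opens any other stack except $M$.}
He closes it.
The locks $g_u$ and $g_C$ are topmost entries of $B_F$, and so is each clause lock except the second one in a switch.
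So he uncovers none of these, nor $\omega$, and the type is unchanged.

\item \emph{She closes one of the two stacks in type (II) or (III).}
In type (II) he closes the other, returning to type (I).
In type (III) he pops $\Omega$ and wins by Lemma~\ref{safe}.

\item \emph{She opens $M$ in type (I), exposing a gate that no other stack shows.}
He pops $\Omega$. If the gate is a clause gate, then its only lock is gone and $M$ is not live.
So in any case Lemma~\ref{safe} applies.

\item \emph{She opens $M$ in type (I), exposing a gate that another stack shows.}
If it belongs to an existential variable, he closes $M$.
If it is $g_u$, he chooses a value for $u$ as described below.
For true he closes $M$, and for false he opens the untouched switch $X_u$, which lies between $L_u$ and $M$. The latter gives type (II).
If the gate is $g_C$, he closes $M$ when some variable stack shows $C$.
Otherwise he opens $K_C$, which gives type (III).
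\end{itemize}

Sweeper assigns values to the variables in order.
Suppose that the gates up to and including those of an existential variable $x$ have been passed.
For every pair of opposite occurrences of $x$, one of the two stacks has shown the gate of the pair and so has lost its clause lock.
Hence all positive occurrences or all negative occurrences of $x$ have lost their clause locks.
He gives $x$ a value that makes those occurrences false.
At a gate $g_u$ all earlier variables have values, and he chooses the value of $u$ by a fixed strategy refuting $F$.

If play reaches the clause gates, the resulting assignment falsifies some clause $C$.
From then on, a variable stack shows a clause only if it represents a true literal of that clause.
So Sweeper does not close $M$ at $g_C$, and he never passes $\gamma_N$ while $\Omega$ is open.
The invariant is therefore maintained.
Since the game is finite, Lemma~\ref{safe} eventually applies.
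\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The string $W(B_F)$ can be computed from $F$ in polynomial time.
Its runs have length at most two.
Each character of $B_F$ lies in at most four stacks, so it occurs at most eight times.
By Theorem~\ref{sim} and Lemmas~\ref{true} and~\ref{false}, $W(B_F)\in\npos$ iff $F$ is true.
\end{proof}

\subsection{Mis\`ere play}

Two long runs of equal length turn mis\`ere play into normal play.
The counting step below adapts the pigeonhole argument of~\cite[Theorem~1]{mys}.

\begin{lemma}\label{mis}
Let $x,y$ be distinct characters not occurring in $t$, and let $m\ge(|t|+2)^2$.
The second player wins $t\,x^my^m$ in mis\`ere play iff $t\in\ppos$.
\end{lemma}

\begin{proof}
Let $\mathcal{M}$ be the set of triples $(t,i,k)$ such that the second player wins $t\,x^iy^k$ in mis\`ere play.
It is symmetric in $i$ and $k$, and it contains at most one triple for each pair $(t,i)$.

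If $(t,i,k)\in\mathcal{M}$, then $k\le i+|t|+1$.
Indeed, for each $k'<k$, the triple $(t,i,k')$ is the empty position or has an option in $\mathcal{M}$.
That option must change $t$ or $i$.
There are at most $|t|+i$ such changes, and each serves at most one $k'$.

We now use induction on $n=|t|$.
If $t$ has an option $t'\in\ppos$, then $(t',m,m)\in\mathcal{M}$, so $(t,m,m)\notin\mathcal{M}$.
Suppose that $t\in\ppos$, and let $i\ge(n+1)^2$.
By induction, no move in $t$ takes $(t,i,i)$ into $\mathcal{M}$.
By symmetry, it follows that $(t,i,j)\in\mathcal{M}$ for some $j\le i$.
Take $i=m$, and suppose that $j<m$.
Then $(t,j,m)\in\mathcal{M}$, so $j\ge m-n-1\ge(n+1)^2$.
Hence also $(t,j,j')\in\mathcal{M}$ for some $j'\le j<m$, a contradiction.
\end{proof}

Theorem~\ref{main} and Lemma~\ref{mis} give the following.

\begin{corollary}
When the alphabet is part of the input, deciding the winner of mis\`ere \strnim{} is PSPACE-complete.
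\end{corollary}

\section{Conclusion}

Over an unbounded alphabet, \strnim{} has a Bouton-type formula when each character occurs at most twice, and it is PSPACE-complete when each character may occur eight times.
We do not know the complexity for bounds between three and seven.
Our reduction needs a growing alphabet, both for the padding and to link signals with locks.
The complexity over a fixed alphabet, in particular the binary one, remains open.

\end{document}
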